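# A Short Proof of the Convergence Rate of Bernstein and Sparse Krivine-Stengle Roundoff Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear part of the roundoff error of a polynomial program can be bounded through Bernstein expansions or through sparse Krivine-Stengle representations. Magron, Rocca and Dang proved an explicit $O(1/k)$ convergence rate for both methods, using a decomposition theorem of de Klerk and Laurent. We give a self-contained proof in which that theorem is replaced by an induction on monomials, whose step is a one-line identity. The hypotheses are unchanged, and the constant is divided by $d+1$, where $d$ is the degree.

**Index Terms.** Roundoff error bounds, Bernstein expansions, Krivine-Stengle representations, convergence rates.

## 1 Introduction

A floating point program commits a small relative error at each operation. To first order, the total error is linear in these elementary errors, with coefficients that depend on the input. For a program that evaluates a polynomial, certifying this first-order error is therefore a polynomial optimization problem.

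Magron, Rocca and Dang [1] proposed two algorithms for it. FPBern computes Bernstein coefficients, and FPKriSten solves a sparse linear program (LP). Their main theorem [1, Theorem 7] compares the two outputs and bounds their distance to the optimum. This paper proves that theorem from the definitions, using no outside result beyond the binomial and multinomial formulas.

### 1.1 Overview

A small case shows the whole argument. Suppose that $x(1-x)$ is evaluated at an exact input $x\in[0,1]$, with two rounded operations. In units of the machine precision, the first-order error is
$$
l'(x,\mathbf e)=(x-x^2)\,e_1+(x-x^2)\,e_2,\qquad \mathbf e\in[-1,1]^2,
$$
and its minimum is $-1/2$.

In degree $k$, the Bernstein coefficient of index $\alpha$ of $x$ is $\frac{\alpha}{k}$, and that of $x^2$ is $\frac{\alpha}{k}\cdot\frac{\alpha-1}{k-1}$. The first is the value of $x$ at the point $\alpha/k$. The second is within $1/k$ of the value of $x^2$ there. Since $l'$ has two terms, the Bernstein bound is within $2/k$ of the minimum.

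The Bernstein coefficients also supply a feasible point of the LP. For $k=2$ it reads
$$
l'+1=x^2+(1-x)^2+x(1-x)(1+e_1)+x(1-x)(1+e_2).
$$
The only work in the general case is to extend the estimate for $x^2$ to all monomials.

### 1.2 Related Works

The proof in [1] depends on de Klerk and Laurent's analysis of the Bernstein approximation operator on the hypercube [2]. That analysis was adapted to Putinar representations in [3], and it is still the hypercube ingredient in the recent Krivine-Stengle degree bounds of [4].

The idea of comparing Bernstein coefficients with values on a grid is older, and we borrow it. It was used by Rivlin [5] in one variable and by Garloff [6] in several; see also [7, Section 5]. Their estimates are quadratic in the exponents of each monomial.

The same comparison can be read as one between sampling with and without replacement. For $t$ draws from $k$ balls, the collision bound $\binom t2/k$ is classical [8]. Diaconis and Freedman [9] obtained the order $t/k$ for one urn with a fixed number of colours. Sampling without replacement has also been applied to optimization over the simplex [10].

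Lemma 1 below belongs to this family of estimates. We have not found its statement or its inductive proof in the literature. The certificate in the second half of the proof of Theorem 1 is that of [1], written as a single identity.

### 1.3 Key Contributions

▶ We prove both inequalities of [1, Theorem 7] for all $k\ge d$, with the constant $3\binom{d+1}{3}=(d+1)\binom d2$ lowered to $\binom d2$.

▶ The proof contains one lemma. It treats all monomials in any number of variables at once, with no case distinction and no approximation operator.

▶ The same lemma gives a bound in terms of the $\ell_1$ norm of the coefficients. Its constant does not depend on the number of variables, and its order in the degree is optimal for FPBern.

Section 2 defines the two bounds. Section 3 contains the proof. Section 4, which the proof does not use, compares it with earlier arguments and gives the $\ell_1$ bound.

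## 2 Preliminaries

We use multi-index notation in the variables $\mathbf x=(x_1,\dots,x_n)$. Inequalities between multi-indices are componentwise, and $\mathbf k=(k,\dots,k)$ for an integer $k\ge1$. "Degree" means total degree unless a variable is specified. For $s=\sum_\gamma s_\gamma\mathbf x^\gamma$, put
$$
L(s):=\max_\gamma|s_\gamma|\,\frac{\gamma_1!\cdots\gamma_n!}{|\gamma|!}.
$$
The multinomial coefficients of order $t$ add up to $n^t$, so
$$
\sum_{|\gamma|=t}|s_\gamma|\le L(s)\,n^t. \tag{1}
$$

### 2.1 The Linear Part of the Roundoff Error

As in [1, Section 3.3], the object to be bounded is
$$
l'(\mathbf x,\mathbf e)=\sum_{j=1}^m s_j(\mathbf x)\,e_j\quad\text{on}\quad\mathbf K:=[0,1]^n\times[-1,1]^m,
$$
where $s_1,\dots,s_m$ are real polynomials of degree at most $d$. Minimizing over $\mathbf e$ first gives
$$
\underline l':=\min_{\mathbf K}l'=-\max_{\mathbf x\in[0,1]^n}\sum_{j=1}^m|s_j(\mathbf x)|. \tag{2}
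$$

### 2.2 Bernstein Expansions

For $\alpha\le\mathbf k$, let $\mathbf B_{\mathbf k,\alpha}(\mathbf x):=\prod_{i=1}^n\binom k{\alpha_i}x_i^{\alpha_i}(1-x_i)^{k-\alpha_i}$. The following fact is standard.

**Property 1 (Expansion).** *Every polynomial $s$ of degree at most $k$ in each variable has a unique expansion $s=\sum_{\alpha\le\mathbf k}b_\alpha^{(s)}\mathbf B_{\mathbf k,\alpha}$. The Bernstein coefficients $b_\alpha^{(s)}$ are linear in $s$, and*
$$
b_\alpha^{(\mathbf x^\gamma)}=\prod_{i=1}^n\ \prod_{r=0}^{\gamma_i-1}\frac{\alpha_i-r}{k-r}\ \ge\ 0. \tag{3}
$$
*In particular, $\sum_{\alpha\le\mathbf k}\mathbf B_{\mathbf k,\alpha}=1$.*

*Proof.* For $0\le g\le k$, expanding $x^g\,(x+(1-x))^{k-g}$ gives
$$
x^g=\sum_{a=g}^k\binom{k-g}{a-g}x^a(1-x)^{k-a}=\sum_{a=0}^k\frac{\binom ag}{\binom kg}\binom ka x^a(1-x)^{k-a}.
$$
Multiplying over the variables gives (3). The $(k+1)^n$ polynomials $\mathbf B_{\mathbf k,\alpha}$ thus span a space of dimension $(k+1)^n$, so they form a basis of it. ∎

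The lower bound computed by FPBern is
$$
\underline l'_{\mathbf k}:=-\max_{\alpha\le\mathbf k}\sum_{j=1}^m\bigl|b_\alpha^{(s_j)}\bigr|. \tag{4}
$$

### 2.3 Sparse Krivine-Stengle Representations

Let $\mathcal H_N(\mathbf K)$ be the cone of nonnegative linear combinations of the products
$$
\mathbf x^{\beta}(\mathbf 1-\mathbf x)^{\beta'}\Bigl(\frac{1+e_j}2\Bigr)^{u}\Bigl(\frac{1-e_j}2\Bigr)^{v},\qquad 1\le j\le m,\quad|\beta|+|\beta'|+u+v\le N.
$$
The cone is sparse in the sense that no product involves two different error variables. The lower bound computed by FPKriSten at order $N$ is the LP value
$$
\underline l'_N:=\sup\{\tau\in\mathbb R:\ l'-\tau\in\mathcal H_N(\mathbf K)\}. \tag{5}
$$
All these products are nonnegative on $\mathbf K$, so $\underline l'_N\le\underline l'$. Following [1], a bold subscript refers to (4) and a scalar subscript to (5).

## 3 Convergence Rate of the Two Algorithms

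### 3.1 Bernstein coefficients of monomials

We build a monomial one factor at a time. Each new factor lowers the Bernstein coefficient, and the error grows by at most a fixed fraction of that drop. The drops add up to at most $1$.

**Lemma 1.** *Let $1\le t\le k$, $\alpha\le\mathbf k$ and $\mathbf y:=\alpha/k$. If no exponent of $\mathbf x^\gamma$ exceeds $t$, then $b:=b_\alpha^{(\mathbf x^\gamma)}$ satisfies*
$$
0\le\mathbf y^\gamma-b\le\frac{t-1}k\,(1-b).
$$

*Proof.* We use induction on $|\gamma|$, with $t$ fixed. For $\gamma=\mathbf 0$ we have $\mathbf y^\gamma=b=1$.

Assume the claim for $\mathbf x^\gamma$, and let $b'$ be the coefficient of index $\alpha$ of $x_i\mathbf x^\gamma$, where $\gamma_i\le t-1$. By (3), $(k-\gamma_i)\,b'=(\alpha_i-\gamma_i)\,b$. Since $\alpha_i\le k$ and $b\ge0$, this gives $b'\le b$. It also rearranges to
$$
y_i\mathbf y^\gamma-b'=y_i\,(\mathbf y^\gamma-b)+\frac{\gamma_i}k\,(b-b'). \tag{6}
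$$
Both terms on the right are nonnegative. As $y_i\le1$, their sum is at most $\frac{t-1}k\bigl[(1-b)+(b-b')\bigr]=\frac{t-1}k(1-b')$. ∎

### 3.2 Convergence of FPBern and FPKriSten

**Theorem 1.** *Let $L_m:=\sum_{j=1}^mL(s_j)$. For every $k\ge d$,*
$$
\underline l'-\underline l'_{kn+1}\ \le\ \underline l'-\underline l'_{\mathbf k}\ \le\ \frac{L_m}k\binom d2n^d. \tag{7}
$$

The statement of [1, Theorem 7] is (7) with the right-hand side multiplied by $d+1$.

*Proof.* **Right inequality.** Fix $\alpha\le\mathbf k$ and put $\mathbf y=\alpha/k$. By Lemma 1, the coefficient of index $\alpha$ of a monomial of degree $t\ge1$ is within $(t-1)/k$ of its value at $\mathbf y$. For constants the two agree. By linearity and (1),
$$
\bigl|b_\alpha^{(s_j)}-s_j(\mathbf y)\bigr|\le\sum_{t=1}^d\frac{t-1}k\,L(s_j)\,n^t\le\frac{L(s_j)}k\binom d2n^d. \tag{8}
$$
By (2), $\sum_j|s_j(\mathbf y)|\le-\underline l'$. Summing (8) over $j$ therefore gives
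$$
\sum_{j=1}^m\bigl|b_\alpha^{(s_j)}\bigr|\le-\underline l'+\frac{L_m}k\binom d2n^d.
$$
The maximum of the left side over $\alpha$ is $-\underline l'_{\mathbf k}$.

**Left inequality.** Since the $\mathbf B_{\mathbf k,\alpha}$ add up to $1$,
$$
l'-\underline l'_{\mathbf k}=\sum_{\alpha\le\mathbf k}\mathbf B_{\mathbf k,\alpha}\left[\Bigl(-\underline l'_{\mathbf k}-\sum_{j=1}^m\bigl|b_\alpha^{(s_j)}\bigr|\Bigr)+\sum_{j=1}^m\bigl|b_\alpha^{(s_j)}\bigr|\,(1\pm e_j)\right],
$$
where $\pm$ is the sign of $b_\alpha^{(s_j)}$. The first parenthesis is a nonnegative constant by (4). Each $\mathbf B_{\mathbf k,\alpha}$ is a positive multiple of a product of $kn$ factors $x_i$ or $1-x_i$. Hence $l'-\underline l'_{\mathbf k}\in\mathcal H_{kn+1}(\mathbf K)$, and (5) gives $\underline l'_{kn+1}\ge\underline l'_{\mathbf k}$. ∎

**Remark 1.** The substitution $\mathbf e\mapsto-\mathbf e$ changes the sign of $l'$ and preserves both $\mathbf K$ and $\mathcal H_N(\mathbf K)$. The upper bounds computed by the two algorithms therefore converge at the same rate.

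**Remark 2.** The argument also reproves the bound of [2] quoted as [1, Theorem 6]. Let $s$ have degree at most $d\le k$, and let $\mu$ be its least Bernstein coefficient. Then $s-\mu$ is a nonnegative combination of the $\mathbf B_{\mathbf k,\alpha}$, and (8) gives
$$
\min_{[0,1]^n}s-\mu\le\frac{L(s)}k\binom d2n^d.
$$
The quoted bound has $\binom{d+1}3\ge\binom d2$ in place of $\binom d2$.

## 4 Comparison & Further Results

### 4.1 Comparison with earlier proofs

Once its main citation is unfolded, the proof of the right inequality in [1] has four stages. The first three are in [2, Section 3]; see also their account in [3, Section 2].

1. The Bernstein approximation operator is applied to univariate monomials. The results are expanded in the monomial basis, and their coefficients are estimated.
2. The approximation error of a multivariate monomial is split into one term per variable.
3. The terms are sorted by sign. Each negative term is rewritten using a positivity certificate for a polynomial of the form $1-\mathbf x^\beta(\mathbf 1-\mathbf x)^{\beta'}$.
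4. The resulting decomposition is converted into a one-sided bound on Bernstein coefficients. To apply it, the error variables are moved to $[0,1]^m$ and an auxiliary polynomial $-\sum_js_j$ is introduced. This causes the factor $3$.

Here, the induction (6) replaces the first three stages. The fourth is unnecessary because (8) is two-sided.

One could instead start from the estimates of Rivlin and Garloff [5], [6]. Their proofs separate the indices at which (3) vanishes from those at which it does not, and then bound the remaining products by powers. Identity (6) holds at every index, and it does not matter which variable the new factor belongs to. This removes both the case distinction and the passage from one variable to several. It also makes the constant linear in the largest exponent, whereas those estimates and the collision bound are quadratic.

### 4.2 A dimension-free bound

Write $\|s\|_1:=\sum_\gamma|s_\gamma|$.

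**Proposition 1.** *Suppose that every $s_j$ has degree at most $\delta\ge1$ in each variable. Then, for every $k\ge\delta$,*
$$
\underline l'-\underline l'_{kn+1}\le\underline l'-\underline l'_{\mathbf k}\le\frac{\delta-1}k\sum_{j=1}^m\|s_j\|_1. \tag{9}
$$

*Proof.* Lemma 1 with $t=\delta$ gives $|b_\alpha^{(s_j)}-s_j(\mathbf y)|\le\frac{\delta-1}k\|s_j\|_1$. Use this in place of (8) in the proof of Theorem 1. ∎

**Example 1.** The factor $(\delta-1)/k$ in the right inequality of (9) is optimal up to an absolute constant. Fix $p\ge1$, and take $n=m=1$, $\delta=2p$ and
$$
s_1=x^p-x^{2p}=\tfrac14-\bigl(x^p-\tfrac12\bigr)^2.
$$
Then $\|s_1\|_1=2$ and $\underline l'=-1/4$.

Put $z=2^{-1/p}$, $\alpha=\lfloor kz\rfloor$ and $y=\alpha/k$. As $k\to\infty$, we have $y=z+O(1/k)$ and $s_1(y)=\frac14+O(k^{-2})$. For fixed $g$, formula (3) gives
$$
b_\alpha^{(x^g)}=\prod_{r=0}^{g-1}\Bigl(y-\frac{r(1-y)}{k-r}\Bigr)=y^g-\binom g2\frac{z^{g-1}(1-z)}k+O(k^{-2}).
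$$
Subtracting the case $g=2p$ from the case $g=p$, we obtain
$$
b_\alpha^{(s_1)}=\frac14+\frac{p^2\,(2^{1/p}-1)}{4k}+O(k^{-2}).
$$
Since $p\,(2^{1/p}-1)\ge\ln2$, it follows that
$$
\liminf_{k\to\infty}k\,\bigl(\underline l'-\underline l'_{\mathbf k}\bigr)\ge\frac{\ln2}8\,\delta,
$$
while (9) bounds the same quantity by $2(\delta-1)$.

## 5 Conclusion and Future Works

The convergence theorem of [1] follows, with a smaller constant, from the one-step recurrence for the Bernstein coefficients of monomials. The proof uses only finite sums and one induction, so it is a natural candidate for formal verification.

Two questions are not addressed here. Example 1 concerns FPBern, and it does not determine the best dependence on $n$ and $d$ for the LP bounds. Also, like the theorem it reproves, Theorem 1 covers polynomial programs on a box. A comparably simple explicit rate for the rational programs treated in [1] would be useful.
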